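# Closing the Surrogate Gap in Stochastic Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the full information mistake bounds of Gaptron (van der Hoeven, 2020) can be improved when the examples are i.i.d. For the logistic loss we present Halftron, a first-order algorithm whose expected number of mistakes in $T$ rounds is at most *half* the loss of any linear predictor $U$, plus $O(\|U\|^2\ln T+1)$. The bound requires no noise or model assumption and depends on neither the dimension nor the number of classes $K$. The factor one half is optimal. It leaves no surrogate gap, and on adversarial or randomly ordered data it forces regret of order $\sqrt T$. For the hinge and smooth hinge losses we show that Gaptron is nearly optimal even on i.i.d. data: every algorithm has regret $\Omega(KD^2/\ln^2K)$ against predictors of norm $D$.

## 1 Introduction

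In online multiclass classification a learner sees a feature vector, predicts one of $K$ labels, and then observes the true label. Its expected number of mistakes $M_T$ is usually compared with the convex surrogate loss $\ell_t$ of a linear predictor $U$:
$$
M_T\le \alpha\,\mathbb E\Big[\sum_{t=1}^T\ell_t(U)\Big]+\mathcal R_T .
$$
We call $\alpha$ the *factor* and $\mathcal R_T$ the *regret*.

Van der Hoeven (2020) observed that a randomized learner can keep its mistake probability strictly below its own surrogate loss. This *surrogate gap* pays for the second-order term of gradient descent. The resulting algorithm, Gaptron, has factor $1$ and regret $O(K\|U\|^2)$ for the logistic, hinge, and smooth hinge losses. That paper asks how its ideas extend to the stochastic setting. We give one answer for the logistic loss and a different one for the hinge losses.

For the base-2 logistic loss, the smallest factor compatible with sublinear regret is $\frac12$. This is the constant in the inequality of Hellman and Raviv (1970) between Bayes error and conditional entropy. At this factor the gap vanishes whenever two classes are tied, and an adversary can force regret of order $\sqrt T$. We show that on i.i.d. data the regret is nevertheless logarithmic, in every dimension. Near a tie, our algorithm updates and predicts linearly, so the gradient noise averages out and no gap is needed to pay for it.

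For the hinge losses, we construct distributions on which the factor $K$ in Gaptron's regret is necessary up to $\ln^2K$.

Table 1 compares our results with the closest earlier work. Van der Hoeven, Fusco, and Cesa-Bianchi (2021) prove an $\Omega(KD^2)$ lower bound for the smooth hinge loss on adversarial data. Sakaue et al. (2024) remove $K$ from the bound for the logistic loss, and Shibukawa et al. (2025) extend that approach to bandit and delayed feedback. The horizon-free bounds in these papers all use a strictly positive gap.

Other routes to fast rates have other costs. The logarithmic regret of Foster et al. (2018) for the logistic loss grows linearly with the dimension. The bounds of Srebro et al. (2010) are fast only when the comparator's risk is small. Tsybakov (2004) and Pillaud-Vivien et al. (2018) assume low noise.

| Reference | Loss | Data | Factor | Regret |
|---|---|---|---|---|
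| van der Hoeven (2020) | all three | adversarial | $1$ | $O(KD^2)$ |
| van der Hoeven et al. (2021) | smooth hinge | adversarial | $1$ | $\Omega(KD^2)$ |
| Sakaue et al. (2024) | logistic | adversarial | $1$ | $O(D^2)$ |
| Section 3, Proposition 1 | logistic | adversarial | $1/2$ | $\Theta(D\sqrt T)$ |
| **Theorem 1**, Proposition 1 | logistic | i.i.d. | $1/2$ | $O(D^2\ln T)$, $\Omega(D^2)$ |
| **Theorem 2** | hinge, smooth hinge | i.i.d. | $1$ | $\Omega(KD^2/\ln^2K)$ |

*Table 1: Dimension-free bounds for $\|x_t\|\le1$ and $\|U\|\le D$. The parameter ranges are given in the formal statements.*

## 2 Preliminaries

**Notation.** We write $e_k$ for a basis vector, $z_+=\max\{z,0\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The rows of $U\in\mathbb R^{K\times d}$ are $U^1,\dots,U^K$. The softmax function is $\sigma$, and logarithms of vectors are taken coordinatewise. We fix
$$
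c=1/\ln4\approx0.7213,\qquad \delta=10^{-3},\qquad \gamma=\delta^2/100,\qquad \theta=\gamma/40 .
$$

### 2.1 Multiclass Classification

In round $t$ the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le X$, predicts a possibly random label $y_t'$, and observes $y_t\in\{1,\dots,K\}$. We set $M_T=\mathbb E\sum_{t\le T}\mathbb 1[y_t'\ne y_t]$.

In the *stochastic setting* the pairs $(x_t,y_t)$ are i.i.d. from an arbitrary unknown distribution. We then write $L(U)=\mathbb E\,\ell_t(U)$, and $\mathbb E_t$ denotes expectation given the first $t-1$ examples.

The logistic loss is $\ell_t(U)=-\log_2\sigma(Ux_t)_{y_t}$. The other two losses depend on the margin $m=\langle U^{y_t},x_t\rangle-\max_{k\ne y_t}\langle U^k,x_t\rangle$. The hinge loss is $(1-m)_+$. The smooth hinge loss is $1-2m$ for $m\le0$ and $(1-m)_+^2$ otherwise.

### 2.2 Projection onto the Simplex

The Euclidean projection of $s\in\mathbb R^K$ onto the probability simplex is
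$$
\Pi(s)_k=(s_k-\tau(s))_+,\qquad \tau(s)=\max_{S\neq\emptyset}\frac{\sum_{k\in S}s_k-1}{|S|}.
$$
Let $p=\Pi(s)$ and $\nu_k=(\tau(s)-s_k)_+$. Then $s=\tau(s)\mathbf 1+p-\nu$ and $\langle p,\nu\rangle=0$. Hence every probability vector $r$ satisfies
$$
\langle s,p-r\rangle=\langle p,p-r\rangle+\langle\nu,r\rangle. \tag{1}
$$
We also have
$$
\tau(2p)\le\|p\|^2,\qquad \tau(2p)\le\max\{\tfrac12,\,2\|p\|_\infty-1\}. \tag{2}
$$
The first bound follows from $2p(S)-1\le p(S)^2\le|S|\|p\|^2$, where $p(S)=\sum_{k\in S}p_k$. The second follows by treating $|S|=1$ and $|S|\ge2$ separately.

## 3 Halftron

> **Algorithm 1: Halftron**
>
> **Input:** learning rate $\eta>0$. Set $W_1=0$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$. Compute $p_t=\Pi(W_tx_t)$ and $p_t'=\Pi(2p_t)$.
> 2. Predict $y_t'\sim p_t'$ and observe $y_t$.
> 3. Set $W_{t+1}=W_t+\eta(e_{y_t}-p_t)x_t^\top$.

A round takes $O(dK+K\ln K)$ time. The update is gradient descent on the sparsemax loss of Martins and Astudillo (2016), which belongs to the Fenchel–Young family used by Sakaue et al. (2024). The prediction rule is related to the adversarial zero-one loss of Fathony et al. (2016).

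We first carry out the surrogate gap argument with factor $\frac12$. For probability vectors $p,q$, with $q$ strictly positive, and a label $y$, let $p'=\Pi(2p)$ and define the gap
$$
A(p,q,y)=2\|p\|^2-2p_y-(1-p_y')-c\langle\ln q,p\rangle .
$$

**Lemma 1.** *Let $\ell_t$ be the logistic loss. For every sequence of examples and every $U$, Halftron satisfies*
$$
M_T\le\frac12\sum_{t=1}^T\ell_t(U)+\frac{c^2\|U\|^2}{4\eta}+\sum_{t=1}^T\Big(\eta X^2\|p_t-e_{y_t}\|^2-A\big(p_t,\sigma(Ux_t),y_t\big)\Big).
$$

**Lemma 2.** *The gap is nonnegative. If $A(p,q,y)\le\gamma$, then there is a label $j$, possibly equal to $y$, such that both $p$ and $q$ are within $\ell_1$ distance $\delta$ of $(e_y+e_j)/2$.*

Both lemmas are proved in Appendix A. After tuning $\eta$, they give regret $O(DX\sqrt T)$ with factor $\frac12$ against all $\|U\|\le D$.

Lemma 2 also locates the obstacle to a better bound. When $j=y$, the gradient is small as well. When $j\ne y$, the gap can be zero while the gradient has constant size, and each such round costs order $\eta$.

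To see why independence helps, take $K=2$, code the label as $Y=\pm1$, and let $w=W^1-W^2$. While $|\langle w,x\rangle|\le\frac12$, the mistake probability is $\frac12-Y\langle w,x\rangle$ and the update is $w\leftarrow w+\eta(Y-\langle w,x\rangle)x$. Both are affine in $w$. A centered perturbation of $w$ is therefore harmless, even if its norm is large, provided that it moves the score of a fresh example only slightly. The proof has to combine this observation with the nonlinear updates in the remaining rounds.

## 4 Stochastic Multiclass Classification

### 4.1 Logistic Loss

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $T\ge2$ and $\eta\le1/(CX^2\ln T)$, and let $L$ be the logistic risk. For every $K$, $d$, distribution, and $U\in\mathbb R^{K\times d}$, Halftron satisfies*
$$
M_T\le\frac12\,TL(U)+\frac{\|U\|^2}{2\eta}+1 .
$$

With the largest permitted $\eta$, the regret is $O(X^2\|U\|^2\ln T+1)$ simultaneously for all $U$. By online-to-batch conversion, the randomized classifier of a uniformly chosen round has expected error at most
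$$
\inf_U\Big\{\tfrac12L(U)+O\Big(\frac{X^2\|U\|^2\ln T+1}{T}\Big)\Big\}.
$$

The proof is in Appendix B.1. It splits $W_t=\widetilde W_t+Z_t$, where $Z_t$ is a centered process that collects the gradient noise from examples on which the *comparator* is nearly tied. On a fresh example, $Z_t$ is unlikely to move any score by more than $\theta$. Away from ties, the gap absorbs this perturbation. Near ties, its quadratic contributions cancel exactly and its linear contribution has mean zero. We then apply a potential argument to $\widetilde W_t$.

Linear noise recursions are a classical tool in stochastic approximation (Polyak and Juditsky, 1992; Bach and Moulines, 2013). That variance affects classification and probability estimation differently was stressed by Friedman (1997).

The next proposition, proved by elementary constructions in Appendix B.2, shows that little in Theorem 1 can be improved.

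**Proposition 1.** *Consider the logistic loss and any algorithm. In (b) and (c), let $K=2$ and $2\le D^2X^2\le T$.*

*(a) For every $K\ge2$ and $\alpha<\frac12$, there are a distribution and a $U$, both independent of $T$, with $M_T-\alpha TL(U)=\Omega(T)$.*

*(b) There are a distribution and a $U$ with $\|U\|\le D$ such that $M_T\ge\frac12TL(U)+D^2X^2/60$.*

*(c) There are a sequence of examples and a $U$ with $\|U\|\le D$ such that $M_T\ge\frac12\sum_t\ell_t(U)+\frac14DX\sqrt T$. This remains true if the examples are presented in uniformly random order.*

Compared with van der Hoeven (2020) and Sakaue et al. (2024), Theorem 1 halves the term that grows linearly in $T$. The decoding inequality of Sakaue et al. has factor $\ln2$. For $K=2$, Lemma 1 of van der Hoeven et al. (2021) has factor $\frac12$, and using all of that gap leads to regret of order $\sqrt T$. By (c), no worst-case or random-order guarantee can imply Theorem 1.

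Van der Hoeven et al. (2021) also list the base-$K$ logistic loss as an example, which might suggest that a smaller factor is possible. For $K\ge3$, however, that loss violates their regularity condition near a two-class tie. Part (a) rules out every factor below $\frac12$.

### 4.2 Hinge and Smooth Hinge Losses

Theorem 1 fails for the binary hinge loss. At margins $\pm1$, half the hinge loss equals the zero-one loss, so the classical example of a slightly biased coin forces regret of order $\sqrt T$. One might still hope that independence removes $K$ from Gaptron's regret at factor $1$. It does not.

**Theorem 2.** *There are absolute constants $K_0$ and $c_0>0$ with the following property. Let $K\ge K_0$, $DX\ge2$, and $T\ge K^2D^2X^2$, and let $L$ be the hinge or smooth hinge risk. For every algorithm, there are a distribution in dimension $O(KD^2X^2\ln K)$ and a $U$ with $\|U\|\le D$ such that*
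$$
M_T\ge TL(U)+c_0\frac{KD^2X^2}{\ln^2K}.
$$

This matches Theorems 2 and 3 of van der Hoeven (2020) up to $\ln^2K$. At the same logarithmic cost, it carries the lower bound of van der Hoeven et al. (2021) over to i.i.d. data. The condition on $T$ is the range in which $KD^2X^2$ is at most the Perceptron's rate $DX\sqrt T$.

Orthogonal features with random labels are a natural hard instance for an adversary, but they are unsuitable here. Under i.i.d. sampling they repeat, and the learner can memorize them. The proof in Appendix C instead uses noisy copies of $K$ hidden prototypes. The comparator has expected margin at least $10/K$, while every learner has accuracy at most $9/K$ for order $K^2D^2X^2/\ln^2K$ such examples.

## 5 Conclusion

On i.i.d. data, the logistic loss in Gaptron's bound can be halved at logarithmic cost, and it cannot be reduced further. For the hinge losses, Gaptron's regret is nearly optimal.

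Two logarithmic factors remain open: $\ln T$ in Theorem 1 and $\ln^2K$ in Theorem 2. Our proof also gives a very large value for $C$, which we have not tried to optimize. It would be interesting to know whether the binary smooth hinge loss, whose curvature at a tie is one-sided, can be halved as well.

## A Details of Section 3

In all proofs we take $X=1$. The general case follows by replacing $(x,U,W,\eta)$ with $(x/X,XU,XW,\eta X^2)$.

**Proof of Lemma 1.** Fix a round and drop its index. Let $s=Wx$ and $q=\sigma(Ux)$. Then $\frac12\ell(U)=-c\ln q_y$, and $Ux-\ln q$ is a multiple of $\mathbf 1$. By (1),
$$
\tfrac12\ell(U)-(1-p_y')+\langle2s-cUx,\,p-e_y\rangle=A(p,q,y)+2\nu_y .
$$
Let $g_t=(p_t-e_{y_t})x_t^\top$. Telescoping $\|W_t-cU/2\|^2$ gives
$$
\sum_t\langle2W_t-cU,g_t\rangle\le\frac{c^2\|U\|^2}{4\eta}+\eta\sum_t\|g_t\|^2 .
$$
Sum the first display over $t$, and use the second together with $\nu_y\ge0$. ∎

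**Proof of Lemma 2.** Let $\varphi(z)=z-1-c\ln z$ and $F(p)=\sum_kp_k\varphi(p_k)$, where zero coordinates contribute zero. By (2), $p_y'\ge(2p_y-\|p\|^2)_+$. Therefore
$$
A\ge c\,\mathrm{KL}(p\|q)+F(p)+(\|p\|^2-2p_y)_+ . \tag{3}
$$
The inequality $F\ge0$ is known (see Harremoës and Topsøe, 2001). We need the stable form
$$
F(p)\ge\Delta^2/60,\qquad \Delta=\min_{i,j}\|p-(e_i+e_j)/2\|_1, \tag{4}
$$
where $i=j$ is allowed. To prove it, order the coordinates as $p_1\ge p_2\ge\cdots$ and set $\rho=1-p_1-p_2$. Note that $\varphi(\frac12)=0$ and $\varphi'\le-0.44$ on $(0,\frac12]$.

Suppose that $p_1\le\frac12$. All terms of $F$ are nonnegative, and $p_k\le\frac13$ for $k\ge3$. Thus $F\ge0.07\rho$, while $\Delta^2\le(2\rho)^2\le4\rho$. This gives (4).

The case $p_1=1$ is trivial, so suppose that $z=2p_1-1\in(0,1)$. The binary entropy of $p_1$, in nats, is
$$
\ln2-\sum_{i\ge1}\frac{z^{2i}}{2i(2i-1)}\ \ge\ \ln2-\frac{z^2}2-\Big(\ln2-\frac12\Big)z^4 .
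$$
Hence $p_1\varphi(p_1)+(1-p_1)\varphi(1-p_1)\ge\frac{1-c}2z^2(1-z^2)$. For $k\ge2$ we have $1-p_1-p_k\ge\rho$, so $\varphi(p_k)\ge\varphi(1-p_1)+0.44\rho$. It follows that
$$
F\ge0.13z^2(1-z^2)+0.44(1-p_1)\rho .
$$
If $z\ge\frac12$, then $F\ge0.04(1-z)$ and $\Delta\le1-z$. If $z<\frac12$, then $F\ge0.09z^2+0.11\rho$ and $\Delta^2\le(z+2\rho)^2\le2z^2+4\rho$. This proves (4), and hence $A\ge0$.

Now let $A\le\delta^2/100$. By (3), (4), and Pinsker's inequality, $\Delta\le0.78\delta$ and $\|p-q\|_1\le0.17\delta$. So $p$ and $q$ are both within $\delta$ of some $(e_i+e_j)/2$. If $y\notin\{i,j\}$, then $p_y\le\delta$ and $\|p\|^2\ge\frac12-2\delta$. The last term of (3) would then exceed $\gamma$, a contradiction. ∎

## B Details of Section 4.1

### B.1 Proof of Theorem 1

We take $C=40/\theta^2$ and prove the slightly stronger bound
$$
M_T\le\tfrac12TL(U)+\frac{c\|U\|^2}{2\eta}+1 . \tag{5}
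$$
If $2\eta T\le1$, this follows from Lemmas 1 and 2. We therefore assume $2\eta T>1$.

It suffices to prove (5) for the $U$ that minimizes its right-hand side. Fix this $U$, and set $q_t=\sigma(Ux_t)$ and $\lambda=1/(\eta T)$. The first-order condition is
$$
\mathbb E[(e_{y_t}-q_t)x_t^\top]=\lambda U . \tag{6}
$$

Call $(q,y)$ a *tie* if $q_y>\frac13$ and $q_j>\frac13$ for some $j\ne y$. Such a $j$ is unique. Define
$$
v=\begin{cases}e_y-e_j&\text{at a tie},\\0&\text{otherwise},\end{cases}\qquad a=e_y-v/2 .
$$
In both cases $|\langle\ln q,v\rangle|\le\ln2$.

#### One round with a perturbation

Given $s,\zeta\in\mathbb R^K$, let $p=\Pi(s)$, $p'=\Pi(2p)$, and
$$
\chi=\langle\zeta,v\rangle,\qquad\tilde s=s-\zeta,\qquad\tilde p=p-\tfrac\chi2v,\qquad\Phi=\|\tilde p-a\|^2+\|q-a\|^2 .
$$
For $\epsilon\in[\gamma/4,\gamma/2]$, set $\kappa=2+\epsilon$ and
$$
\Gamma=-c\ln q_y-(1-p_y')+\langle\kappa\tilde s-c\ln q,\,\tilde p-e_y\rangle+\epsilon\langle\tilde s,e_y-q\rangle-\chi . \tag{7}
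$$
Expanding and using (1) gives $\Gamma=\Gamma_0+E$, where
$$
\begin{aligned}
\Gamma_0&=A(p,q,y)+2\nu_y+\epsilon\langle p,p-q\rangle+\epsilon\langle\nu,q\rangle,\\
E&=\tfrac{c\chi}2\langle\ln q,v\rangle-\chi-\tfrac{\kappa\chi}2\langle s,v\rangle+\tfrac\kappa2\chi^2-2\langle\zeta,p-e_y\rangle-\epsilon\langle\zeta,p-q\rangle .
\end{aligned} \tag{8}
$$

**Lemma 3.** *If $\|\zeta\|_\infty\le\theta$, then $\Gamma\ge2\theta\Phi$.*

**Proof.** By Lemma 2, the following three cases are exhaustive. We use $|\chi|\le2\theta$ and $c\ln(1/\delta)\ge4.9$.

*Case 1: $A>\gamma$.* Here $\Gamma_0\ge\gamma/2+\epsilon\langle\nu,q\rangle$. At a tie,
$$
|\langle s,v\rangle|\le1+\nu_y+\nu_j\le1+3\langle\nu,q\rangle,
$$
and otherwise $v=0$. Bounding the terms of $E$ separately gives $E\ge-10\theta-9\theta\langle\nu,q\rangle$. Since $\gamma=40\theta$ and $\epsilon\ge10\theta$, we obtain $\Gamma\ge10\theta$. The claim follows because $\Phi\le5$.

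*Case 2: $p$ and $q$ are within $\delta$ of $e_y$.* Then $v=0$ and $a=e_y$, and (2) gives $p_y'=1$. Put $\rho=1-p_y$ and $\omega=1-q_y$. We have
$$
-c\langle\ln q,p\rangle\ge0.7\omega+4.9\rho,\qquad\|p\|^2-p_y\ge-\rho,\qquad\langle p,p-q\rangle\ge-\rho .
$$
Also $|E|\le6\theta(\rho+\omega)$. Thus $\Gamma\ge(\rho+\omega)/2$, whereas $\Phi\le2\rho^2+2\omega^2$.

*Case 3: $p$ and $q$ are within $\delta$ of $(e_y+e_j)/2$, with $j\ne y$.* This is a tie with $v=e_y-e_j$. Put
$$
\rho=1-p_y-p_j,\quad\omega=1-q_y-q_j,\quad b=p_y-p_j,\quad Q=q_y-q_j,\quad h=\tfrac12\ln(q_y/q_j).
$$
Then $Q=(1-\omega)\tanh h$, so $|Q|\le|h|\le0.01$. Since $p_y$ and $p_j$ are positive, $\langle s,v\rangle=b$.

The coordinates $q_y,q_j$ equal $(1-\omega)e^{\pm h}/(2\cosh h)$, and all others are at most $\delta$. Hence
$$
-c\langle\ln q,p\rangle\ge4.9\rho+\tfrac{1-\rho}2+c(1-\rho)(\omega+\ln\cosh h)-cbh .
$$
We also have
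$$
2\|p\|^2\ge1-2\rho+b^2,\qquad 2\langle p,q\rangle\le(1-\rho)(1-\omega)+bQ+2\rho\omega\le1+bQ,
$$
and $p_y'\ge2p_y-\frac12$ by (2). Let $J=ch+\epsilon Q/2$. Using $\ln\cosh h\ge0.49h^2$, these bounds give
$$
\Gamma_0\ge\tfrac\kappa2b^2-bJ+0.35h^2+2\rho+0.7\omega .
$$

To bound $E$, write $p=a+\frac b2v+r_p$ and $q=a+\frac Q2v+r_q$. The remainders are orthogonal to $v$, with $\|r_p\|_1=2\rho$ and $\|r_q\|_1=2\omega$. Substituting these expressions and $e_y=a+v/2$ into (8) gives
$$
E\ge\chi J-\kappa\chi b+\tfrac\kappa2\chi^2-6\theta(\rho+\omega).
$$
In the sum of the last two displays, $b$ and $\chi$ occur only through $b-\chi$. Since $|J|\le0.73|h|$,
$$
\begin{aligned}
\Gamma&\ge\tfrac\kappa2(b-\chi)^2-(b-\chi)J+0.35h^2+\tfrac12(\rho+\omega)\\
&\ge\tfrac12(b-\chi)^2+0.08h^2+\tfrac12(\rho+\omega).
\end{aligned}
$$
Finally, $\Phi\le\frac12(b-\chi)^2+\frac12h^2+4\rho^2+4\omega^2$, which proves the claim. ∎

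#### The noise process

Let $v_t,a_t$ be defined from $(q_t,y_t)$. The matrices $\xi_t=v_tx_t^\top$ are i.i.d., with $\|\xi_t\|^2\le2$. Define linear operators on $K\times d$ matrices by
$$
\Sigma Z=\mathbb E[\langle Z,\xi_1\rangle\xi_1],\qquad B=I-\tfrac\eta2\Sigma .
$$
They satisfy $\Sigma\succeq0$, $\operatorname{tr}\Sigma\le2$, and $0\preceq B\preceq I$.

Start from $Z_1=0$. Given $Z_t$, let $\zeta_t=Z_tx_t$ and $\chi_t=\langle Z_t,\xi_t\rangle$. Call round $t$ *good* if $\|\zeta_t\|_\infty\le\theta$, and *bad* otherwise. Set $\bar\chi_t=\chi_t\mathbb 1[t\text{ is good}]$ and
$$
N_t=(1-\bar\chi_t)\xi_t-\mathbb E_t[(1-\bar\chi_t)\xi_t],\qquad Z_{t+1}=BZ_t+\tfrac\eta2N_t .
$$
This process is used only in the analysis.

**Lemma 4.** *For $t\le T$, we have $\mathbb EZ_t=0$, $\|Z_t\|\le3\eta T$, and $\Pr(t\text{ is bad})\le T^{-4}$.*

**Proof.** We have $Z_t=\frac\eta2\sum_{i<t}B^{t-1-i}N_i$, where the $N_i$ are martingale differences of norm at most $4\sqrt2$. This gives the first two claims.

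Since $x_t$ is independent of $Z_t$, it suffices to prove the last claim for a fixed $x$ with $\|x\|\le1$. Let $V_k=e_kx^\top$. The variable $\langle Z_t,V_k\rangle$ is a sum of martingale differences bounded by $3\eta$. Their conditional variances have deterministic upper bounds whose sum is
$$
\sigma_k^2=\eta^2\sum_{i=0}^{t-2}\langle V_k,\Sigma B^{2i}V_k\rangle .
$$
Since $\sum_i\Sigma B^{2i}\preceq\frac2\eta I$, we have $\sigma_k^2\le2\eta$. Since the $V_k$ are orthogonal and have norm at most one, we also have $\sum_k\sigma_k^2\le2\eta^2T$.

Let $\beta=\theta/(4\eta)$. Applying $e^z\le1+z+z^2$ for $|z|\le1$ to each increment gives
$$
\mathbb E\cosh(\beta\langle Z_t,V_k\rangle)-1\le e^{\beta^2\sigma_k^2}-1\le\beta^2\sigma_k^2e^{\theta^2/(8\eta)} .
$$
Moreover $\cosh(\beta\theta)-1\ge\frac14e^{\theta^2/(4\eta)}$. Markov's inequality and a union bound over $k$ now give
$$
\Pr(\|Z_tx\|_\infty>\theta)\le8\beta^2\eta^2Te^{-\theta^2/(8\eta)}\le T^{-4},
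$$
where we used $\theta^2/(8\eta)\ge5\ln T$. ∎

#### The potential argument

Let $\widetilde W_t=W_t-Z_t$. For $0\le t\le T$, let $\epsilon_t=\frac\gamma4(2-t/T)$ and $\kappa_t=2+\epsilon_t$. Define $\tilde p_t,\Phi_t,\Gamma_t$ as above, with $s=W_tx_t$, $\zeta=\zeta_t$, and $\epsilon=\epsilon_t$. Then $\tilde s=\widetilde W_tx_t$.

Put $R_t=(\chi_t-\bar\chi_t)\xi_t$. Since $\Sigma Z_t=\mathbb E_t[\chi_t\xi_t]$,
$$
Z_{t+1}-Z_t=\tfrac\eta2\big((1-\chi_t)\xi_t-\mathbb E\xi_1+R_t-\mathbb E_tR_t\big).
$$
By (6), $\frac12\mathbb E\xi_1=\mathbb E[(q_1-a_1)x_1^\top]+\lambda U$. Therefore $\widetilde W_{t+1}=\widetilde W_t+\eta G_t$, where
$$
G_t=(a_t-\tilde p_t)x_t^\top+\mathbb E[(q_1-a_1)x_1^\top]+\lambda U-\tfrac12(R_t-\mathbb E_tR_t).
$$
Set $r=3\eta T\ge1$. We have $\|R_t\|\le2r\,\mathbb 1[t\text{ is bad}]$. It follows that
$$
\mathbb E_tG_t=\mathbb E_t[(e_{y_t}-\tilde p_t)x_t^\top],\qquad
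\mathbb E\|G_t\|^2\le4\big(\mathbb E\Phi_t+\lambda^2\|U\|^2+r^2T^{-4}\big). \tag{9}
$$

Consider the potential
$$
\Psi_t=\frac1\eta\Big(\frac{\kappa_{t-1}}2\|\widetilde W_t\|^2-c\langle\widetilde W_t,U\rangle\Big).
$$
It satisfies $\Psi_1=0$, $\Psi_{T+1}\ge-c^2\|U\|^2/(4\eta)$, and
$$
\Psi_{t+1}-\Psi_t=\langle\kappa_t\widetilde W_t-cU,G_t\rangle+\frac{\eta\kappa_t}2\|G_t\|^2-\frac{\gamma\lambda}8\|\widetilde W_t\|^2 . \tag{10}
$$

The current example is independent of $Z_t$ and $\widetilde W_t$. Lemma 4 and (6) therefore give
$$
\mathbb E\chi_t=0,\qquad\mathbb E\langle\widetilde W_tx_t,e_{y_t}-q_t\rangle=\lambda\,\mathbb E\langle\widetilde W_t,U\rangle .
$$
Take expectations in (7), and use (9), (10), and $\kappa_t\le3$:
$$
\begin{aligned}
\Pr(y_t'\ne y_t)-\tfrac12L(U)+\mathbb E[\Psi_{t+1}-\Psi_t]
\le{}&\mathbb E[6\eta\Phi_t-\Gamma_t]+6\eta r^2T^{-4}+6\eta\lambda^2\|U\|^2\\
&+\lambda\,\mathbb E\big[\epsilon_t\langle\widetilde W_t,U\rangle-\tfrac\gamma8\|\widetilde W_t\|^2\big].
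\end{aligned} \tag{11}
$$

In a good round, $6\eta\Phi_t-\Gamma_t\le0$ by Lemma 3. In every round $\|W_tx_t\|,\|\zeta_t\|\le r$, so $\Phi_t\le8r^2$, and (8) together with $A\ge0$ gives $-\Gamma_t\le9r^2$. The first two terms on the right of (11) thus total at most $10r^2T^{-4}\le T^{-2}$. Completing the square bounds the last term by $\gamma\lambda\|U\|^2/2$.

Summing over $t$ yields
$$
M_T\le\tfrac12TL(U)+\frac{\|U\|^2}\eta\Big(\frac{c^2}4+\frac6T+\frac\gamma2\Big)+1 .
$$
Since $T>1/(2\eta)>30$, the expression in parentheses is at most $c/2$. This proves (5). ∎

### B.2 Proof of Proposition 1

**(a)** Let $x_t=1$ and let $y_t$ be uniform on $\{1,2\}$. Every algorithm has $M_T\ge T/2$. Take $U^1=U^2=z$ and set all other rows to zero. Then $L(U)=\log_2(2+(K-2)e^{-z})$, so $\alpha L(U)<\frac12$ for a sufficiently large fixed $z$.

In (b) and (c), code the labels as $\pm1$ and let $Y_1,Y_2,\dots$ be independent uniform signs. It suffices to prove each bound on average over these signs.

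**(b)** Let $N=\lfloor D^2/2\rfloor\ge D^2/4$. Give each example $(e_i,Y_i)$, $i\le N$, probability $1/(2T)$. Put the remaining mass on $x=0$ with a uniform label. Take $U^1=-U^2=\sum_{i\le N}Y_ie_i$, so that $\|U\|\le D$.

Rounds with $x=0$ contribute zero regret. When $e_i$ is drawn, it is new with probability at least $\frac12$, so the learner errs with probability at least $\frac14$. Half the comparator's loss is $\frac12\log_2(1+e^{-2})<0.1$. The regret is therefore at least $0.15\,N/2\ge D^2/60$.

**(c)** Use the examples $(e_t,Y_t)$, $t\le T$, in fixed or random order. Every algorithm makes $T/2$ mistakes on average. The matrix with $U^1=-U^2=\frac D{\sqrt{2T}}\sum_tY_te_t$ has norm $D$ and margin $z=D\sqrt{2/T}\le\sqrt2$ on every example. Since $\ln(1+e^{-z})\le\ln2-z/2+z^2/8$, the regret is at least $cT(z/2-z^2/8)\ge D\sqrt T/4$. ∎

## C Details of Section 4.2

**Proof of Theorem 2.** Set
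$$
r=\ln K,\qquad n=\Big\lfloor\frac{KD^2}{50000\,r^2}\Big\rfloor,\qquad d=\lceil243r^3n\rceil,\qquad\beta=3\sqrt{\frac rd},\qquad g=D\sqrt{\frac r{2Kd}} .
$$
For sufficiently large $K_0$, these parameters satisfy
$$
\frac{10}K\le g\le\frac1{22},\qquad n\beta^2<1,\qquad r^2\beta^4n\le\frac r{3d}\le\frac14,\qquad K(e/4)^n\le\frac1K . \tag{12}
$$

*The distribution.* We work in $\mathbb R\times\mathbb R^d$. Draw independent uniform prototypes $u_1,\dots,u_K\in\{\pm1\}^d$. Given these, an example is *hard* with probability $Kn/(4T)\le1$ and *easy* otherwise.

- An easy example has $x=(1,0)$ and label $1$.
- A hard example has a uniform label $y$ and $x=(0,z/\sqrt d)$. The coordinates of $z\in\{\pm1\}^d$ are independent, with means $\beta u_{y,i}$.

All expectations below include the draw of the prototypes.

*The comparator.* Let $U^k=\big(\mathbb 1[k=1],\,Du_k/\sqrt{2Kd}\big)$. Then $\|U\|^2=1+D^2/2\le D^2$, and easy examples have zero loss.

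On a hard example, the score of class $k$ is $g\langle u_k,z\rangle/\sqrt{rd}$. The correct score has mean $3g$. For $k\ne y$, the prototype $u_k$ is independent of $(u_y,z)$. The sub-Gaussian maximal inequality thus bounds the expected largest incorrect score by $\sqrt2g$. Hence the margin satisfies $\mathbb Em\ge1.5g$. Comparing with a single incorrect class gives
$$
\mathbb Em_+^2\le\frac{g^2}{rd}(\beta^2d^2+2d)\le11g^2 .
$$
The hinge loss is at most $1-m+m_+^2$, and the smooth hinge loss is at most $1-2m+m_+^2$. In both cases the expected loss on a hard example is at most
$$
1-1.5g+11g^2\le1-g\le1-10/K . \tag{13}
$$

*The learner.* Fix a round $t$ and condition on its being hard. Generate the earlier hard examples by reading, for each class, successive entries from a list of independent copies of $z$. Let $\mathcal F$ consist of the first $n$ entries of every list, the types and labels of the earlier rounds, and the learner's randomness.

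For each class, the number of earlier hard examples is binomial with mean at most $n/4$. It exceeds $n$ with probability at most $(e/4)^n$. By (12), outside an event of probability at most $1/K$, the prediction agrees with a function of $\mathcal F$ and the current $z$.

Let $S_{k,i}$ be the sum of the $i$th coordinates of the first $n$ entries in list $k$. Given $\mathcal F$, the signs $u_{k,i}$ are independent, with means
$$
b_{k,i}=\tanh(S_{k,i}\operatorname{artanh}\beta).
$$
Since $S_{k,i}$ is an integer and $\tanh$ is subadditive on $[0,\infty)$, we have $|b_{k,i}|\le\beta|S_{k,i}|$. Given $\mathcal F$ and $y_t=k$, the current $z$ has density
$$
\Lambda_k(z)=\prod_{i=1}^d(1+\beta b_{k,i}z_i)
$$
with respect to the uniform distribution on $\{\pm1\}^d$. Let $z^0$ be uniform and independent of everything else. Any function of $\mathcal F$ and $z$ is correct with probability at most
$$
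\frac1K\mathbb E\max_k\Lambda_k(z^0)\le\frac1K\big(K\,\mathbb E\Lambda_1(z^0)^r\big)^{1/r}=\frac eK\big(\mathbb E\Lambda_1(z^0)^r\big)^{1/r}. \tag{14}
$$

Using $1+w\le e^w$, $\cosh w\le e^{w^2/2}$, and independence across coordinates,
$$
\mathbb E\Lambda_1(z^0)^r\le\big(\mathbb E\exp(r^2\beta^4S_{1,1}^2/2)\big)^d .
$$
Write $S_{1,1}=n\beta u_{1,1}+S_0$. Then $S_{1,1}^2/2\le n+S_0^2$ by (12). By Hoeffding's lemma, $S_0$ is sub-Gaussian with variance proxy $n$. Hence, for $0\le wn\le\frac14$,
$$
\mathbb Ee^{wS_0^2}\le(1-2wn)^{-1/2}\le e^{2wn}.
$$
Taking $w=r^2\beta^4$ and using (12) gives
$$
\mathbb E\Lambda_1(z^0)^r\le\exp(3dr^2\beta^4n)\le e^r .
$$
By (14), the learner is correct on a hard round with probability at most $(e^2+1)/K\le9/K$.

*The regret.* Together with (13), this shows that a hard round contributes at least $1/K$ expected regret. Easy rounds contribute nonnegative regret. The expected number of hard rounds is $Kn/4$, so the regret averaged over the prototypes is at least $n/4=\Omega(KD^2/\ln^2K)$. Some choice of prototypes attains this bound. ∎
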